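# Duality results with finitely many prices for nonconvex subsets of locally convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zălinescu proved that the directional distance function of a closed convex subset $A$ of a locally convex space, in a direction $k$ with $-k\notin A_\infty$, is obtained from the cost function of $A$ by an infimum over normalized prices. We extend this formula to nonconvex sets. Let $e(A)$ be the supremum of the numbers of vertices of the polytopes which meet $A$ exactly in their vertices; a nonempty closed set is convex if and only if $e(A)=1$. If $A$ is closed, $-k\notin A_\infty$ and $e(A)\le m<\infty$, the formula holds with maxima of $m$ affine prices, in any dimension, and in general $m$ cannot be lowered. For the version of the formula in which the point is replaced by an arbitrary polytope, we give necessary and sufficient conditions. The proofs rest on a separation theorem: for nonempty closed $A$, the number of half-spaces needed to separate $A$ from every disjoint open convex set is exactly $e(A)$.

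*Keywords:* duality, directional distance function, cost function, nonconvex technology, indivisibilities, separation.

*Mathematics Subject Classification:* 49N15, 46A22, 52A35, 91B38.

## 1 Introduction

Throughout, $X$ is a nontrivial separated real locally convex space, $X^*$ is its topological dual, and $m\ge1$ is an integer. A polytope is the convex hull of a nonempty finite set. We write $[f\ge t]:=\{x\mid f(x)\ge t\}$ and agree that $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$. For $\emptyset\ne A\subset X$, the asymptotic cone $A_\infty$ consists of the limits of nets $(t_ja_j)$ with $a_j\in A$, $t_j>0$ and $t_j\to0$. The set of functionals in $X^*$ which are nonnegative on $A$ is $A^+$. For any $p\colon X\to\mathbb R$ put
$$\varsigma_A(p):=\inf_{a\in A}p(a),\qquad \sigma_A(p):=\sup_{a\in A}p(a).$$
For $k\in X\setminus\{0\}$ put
$$\psi_{A,k}(x):=\sup\{t\in\mathbb R\mid x-tk\in A\},\qquad H_k:=\{x^*\in X^*\mid\langle k,x^*\rangle=1\}.$$

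The central duality result of Zălinescu [18, Prop. 11] states that, if $A$ is closed and convex and $-k\notin A_\infty$, then
$$\psi_{A,k}(x)=\inf\{\langle x,x^*\rangle-\varsigma_A(x^*)\mid x^*\in H_k\}\qquad\forall x\in X.\tag{1}$$
The right-hand side is concave in $x$, so for nonconvex sets one linear price is not enough in general. We ask how many are needed.

Denote by $\mathcal M_m$ the class of functions
$$p(x)=\max_{1\le i\le m}\big(\langle x,x_i^*\rangle+c_i\big),\qquad x_i^*\in X^*,\ c_i\in\mathbb R,$$
where repetitions are allowed. The affine functions $x_i^*+c_i$ are the *pieces* of $p$, and the $x_i^*$ are its *slopes*. Let $\mathcal M_m(k)$ be the subclass with all slopes in $H_k$.

In Section 2 we introduce the number $e(A)$, and in Section 3 we show that it governs separation by functions in $\mathcal M_m$. In Section 4 we prove that
$$\psi_{A,k}(x)=\inf\{p(x)-\varsigma_A(p)\mid p\in\mathcal M_m(k)\}\qquad\forall x\in X\tag{2}$$
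whenever $A$ is closed, $-k\notin A_\infty$ and $e(A)\le m$ (Corollary 1). The case $m=1$ is exactly (1). Formula (2) follows from our main result, Proposition 3, which characterizes the sets for which the formula holds with $x$ replaced by an arbitrary polytope. Section 5 treats gauges and indirect technologies. Earlier work is discussed in Section 6.

## 2 Independent sets and the number $e(A)$

Let $V$ be a finite subset of a real linear space. A *proper combination* of $V$ is a point $\sum_{v\in V}\lambda_vv$ with $\lambda_v\in[0,1[$ and $\sum_v\lambda_v=1$. We call $V$ *$A$-independent* if $V\subset A$ and no proper combination of $V$ belongs to $A$. For nonempty $V$, this means that $V$ is the vertex set of a polytope whose intersection with $A$ is $V$. Subsets of $A$-independent sets are $A$-independent. Define
$$e(A):=\sup\{\operatorname{card}V\mid V\text{ is }A\text{-independent}\}.$$
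Thus $e(A)\le m$ says that any $m+1$ distinct points of $A$ have a proper combination in $A$.

**Proposition 1** *Let $A,B,D$ be subsets of appropriate real linear spaces, with $D$ convex, and let $L$ be an affine map.*

(a) *If $A\subset X$ is nonempty and closed, then $e(A)=1$ if and only if $A$ is convex.*

(b) $e(A\cup B)\le e(A)+e(B)$.

(c) *One has $e(L(A))\le e(A)$, $e(D\cap L^{-1}(B))\le e(B)$ and $e(A+D)\le e(A)$.*

(d) *If among any $m+1$ distinct points of $A\subset X$ there are two whose midpoint is in $A$, then $e(\operatorname{cl}A)\le m$.*

PROOF. (a) A convex set has no independent pair. If $A$ is closed and not convex, some segment with endpoints in $A$ is not contained in $A$. The endpoints of a component of its part outside $A$ form an independent pair.

(b) If $V$ is $(A\cup B)$-independent, then $V\cap A$ is $A$-independent and $V\cap B$ is $B$-independent.

(c) Choosing one preimage in $A$ for each point of an $L(A)$-independent set gives an $A$-independent set. This proves the first inequality.

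Let $V$ be $(D\cap L^{-1}(B))$-independent. Its proper combinations lie in $D$, so their images are outside $B$. Applied to midpoints, this shows that $L$ is injective on $V$. It follows that $L(V)$ is $B$-independent and has the same cardinality as $V$.

The third inequality follows from the first two, because $A+D$ is the image of $\{(x,y)\mid y\in D\}\cap\{(x,y)\mid x\in A\}$ under addition.

(d) Suppose that $m+1$ points form a $(\operatorname{cl}A)$-independent set. Their pairwise midpoints lie in the open set $X\setminus\operatorname{cl}A$. Sufficiently close points of $A$ are distinct and have the same property, contrary to the hypothesis. ■

**Example 1** Proposition 1 gives the following bounds, none of which depends on $\dim X$.

(i) A union of $m$ convex sets has $e\le m$. So does, directly from the definition, every set in which two of any $m+1$ distinct points are joined by a segment inside the set (see [12, 17]).

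(ii) Let $Z$ be a real linear space, $D\subset Z\times\mathbb R^d$ convex, and $L\colon Z\times\mathbb R^d\to X$ affine. Then
$$A:=\operatorname{cl}L\big(D\cap(Z\times\mathbb Z^d)\big)\tag{3}$$
satisfies $e(A)\le2^d$. Indeed, among $2^d+1$ vectors of $\mathbb Z^d$ two are congruent modulo $2$, and (d) applies. Such sets describe technologies with $d$ indivisible activities and arbitrarily many divisible ones.

(iii) Every $S\subset\mathbb R$ has $e(S)\le2$. Hence $\{x\in D\mid\langle x,x^*\rangle\in S\}$ has $e\le2$ for convex $D\subset X$ and $x^*\in X^*$. Taking a Cantor set for $S$ shows that a closed set with $e=2$ need not be a countable union of convex sets.

## 3 Separation by maxima of $m$ affine functions

We begin in finite dimensions. The idea is to enlarge a convex body whose interior misses $A$, while keeping it a Euclidean neighborhood of a convex set. Points where such a body touches $A$ with distinct normals are automatically independent.

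**Lemma 1** *Let $E$ be a finite-dimensional Euclidean space and let $A\subset E$ be nonempty and closed, with $e(A)\le m$. If $C\subset E$ is nonempty, compact, convex and disjoint from $A$, then some $p\in\mathcal M_m$ satisfies $p<0$ on $C$ and $p\ge0$ on $A$.*

PROOF. Identify $E^*$ with $E$, and let $\mathbb B$ be the closed unit ball. Call a pair $(K,r)$ *admissible* if $K\supset C$ is compact and convex and $0<r\le\operatorname{dist}(A,K)$. A unit vector $n$ is a *contact normal* of this pair if $y+rn\in A$ for some $y\in K$. Such a $y$ is necessarily the metric projection of $y+rn$ onto $K$.

*An admissible pair has at most $m$ contact normals.* Let $n_1,\dots,n_j$ be distinct contact normals, with $a_i:=y_i+rn_i\in A$ and $y_i\in K$. The $a_i$ are distinct, by uniqueness of the projection. If $\lambda_i\in[0,1[$ and $\sum_i\lambda_i=1$, strict convexity of $\mathbb B$ gives
$$\operatorname{dist}\Big(\sum_i\lambda_ia_i,K\Big)\le r\Big\|\sum_i\lambda_in_i\Big\|<r.$$
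So $\sum_i\lambda_ia_i\notin A$. Thus $\{a_1,\dots,a_j\}$ is $A$-independent, and $j\le m$.

The pair $(C,\operatorname{dist}(A,C))$ is admissible and has a contact normal. We may therefore choose an admissible pair $(K,r)$ with the largest possible number $j$ of contact normals, and $1\le j\le m$. Denote these normals by $n_1,\dots,n_j$ and set
$$p(x):=\max_{1\le i\le j}\big(\langle x,n_i\rangle-\sigma_K(n_i)-r\big).$$
Then $p\in\mathcal M_m$ and $p\le-r$ on $C$. Suppose that $p(z)<0$ for some $z\in A$. We shall construct an admissible pair with at least $j+1$ contact normals.

Choose $0<\rho<\min\{r,-p(z)\}$ and put $K':=K+(r-\rho)\mathbb B$. The pair $(K',\rho)$ is admissible. Since $y+rn_i=(y+(r-\rho)n_i)+\rho n_i$, each $n_i$ is a contact normal of every admissible pair $(K'',\rho)$ with $K''\supset K'$.

Fix $c\in C$. For $t\in[0,1]$ set
$$z_t:=(1-t)c+tz,\qquad K_t:=\operatorname{conv}(K'\cup\{z_t\}),\qquad\delta(t):=\operatorname{dist}(A,K_t).$$
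Convexity of $p$ gives $p(z_t)<-\rho$, that is,
$$\langle z_t,n_i\rangle<\sigma_{K'}(n_i)\qquad\forall t\in[0,1],\ \forall i\le j.\tag{4}$$
The sets $K_t$ vary continuously in the Hausdorff metric, so $\delta$ is continuous. Moreover, $\delta(0)\ge\rho$ and $\delta(1)=0$. Let $\tau$ be the largest $t$ with $\delta(t)\ge\rho$. Then $\tau<1$, $\delta(\tau)=\rho$, and $(K_\tau,\rho)$ is admissible.

Take $t_l\downarrow\tau$ with $0<\delta(t_l)<\rho$. Since $A$ is closed and $K_{t_l}$ is compact, there are $w_l\in K_{t_l}$ and unit vectors $u_l$ such that
$$w_l+\delta(t_l)u_l\in A.$$
The point $w_l$ is the projection of this element onto $K_{t_l}$, so it maximizes $\langle\cdot,u_l\rangle$ on $K_{t_l}$. Also $w_l\notin K'$, because $\delta(t_l)<\rho$. Hence $w_l$ is a convex combination of a point of $K'$ and of $z_{t_l}$, with positive weight on $z_{t_l}$. It follows that $z_{t_l}$ is a maximizer too, and so
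$$\langle z_{t_l},u_l\rangle\ge\sigma_{K'}(u_l).$$
Along a subsequence, $w_l\to w\in K_\tau$ and $u_l\to n$ with $\|n\|=1$. Then
$$w+\rho n\in A,\qquad\langle z_\tau,n\rangle\ge\sigma_{K'}(n).$$
Thus $n$ is a contact normal of $(K_\tau,\rho)$, and by (4) it differs from $n_1,\dots,n_j$. This contradicts the maximality of $j$. Hence $p\ge0$ on $A$. ■

Since the number of pieces does not depend on the dimension, we can pass to arbitrary locally convex spaces.

**Proposition 2** *For a nonempty closed set $A\subset X$ the following are equivalent.*

(a) $e(A)\le m$.

(b) *For every nonempty open convex set $U$ disjoint from $A$, some $p\in\mathcal M_m$ satisfies $p<0$ on $U$ and $p\ge0$ on $A$.*

(c) *For every polytope $C$ disjoint from $A$, some $p\in\mathcal M_m$ satisfies $p<0$ on $C$ and $p\ge0$ on $A$.*

PROOF. (a) ⇒ (b). After a translation, $0\in U$. The Minkowski functional $\mu$ of $U$ is continuous and sublinear, and $U=\{x\mid\mu(x)<1\}$. By the Alaoglu–Bourbaki theorem, $G:=\{x^*\in X^*\mid x^*\le\mu\}$ is weak-star compact. For $a\in A$ consider the closed subset
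$$G_a:=\Big\{(x_1^*,\dots,x_m^*)\in G^m\ \Big|\ \max_i\langle a,x_i^*\rangle\ge1\Big\}$$
of $G^m$. An element of $\bigcap_{a\in A}G_a$ yields the required function $p:=\max_ix_i^*-1$. So it suffices to prove the finite intersection property.

Let $F\subset A$ be finite and nonempty, and give $E:=\operatorname{span}F$ a Euclidean norm. The set $A\cap E$ is closed, and $e(A\cap E)\le m$ by Proposition 1(c). For $l\ge1$ apply Lemma 1 to $A\cap E$ and
$$C_l:=\{x\in E\mid\mu(x)\le l/(l+1),\ \|x\|\le l\}.$$
Every piece obtained is negative at $0$. Rescaling the pieces separately, we get $f_1^l,\dots,f_m^l\in E^*$ with
$$f_i^l<1\ \text{ on }C_l,\qquad\max_if_i^l\ge1\ \text{ on }A\cap E.$$
The sets $C_l$ increase to $U\cap E$, and $C_1$ is a neighborhood of $0$ in $E$. So the sequences $(f_i^l)_l$ are bounded, and along a subsequence they converge to functionals $f_i$. These satisfy $\max_if_i\ge1$ on $A\cap E$ and $f_i\le1$ on $U\cap E$, whence $f_i\le\mu$ on $E$. The Hahn–Banach theorem extends each $f_i$ to an element of $G$. The resulting $m$-tuple belongs to $\bigcap_{a\in F}G_a$.

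(b) ⇒ (c). As $C$ is compact and $A$ is closed, $C+W$ misses $A$ for some open convex neighborhood $W$ of $0$. Apply (b) to $C+W$.

(c) ⇒ (a). Suppose that $V$ is $A$-independent and has $m+1$ elements. Put
$$C_V:=\operatorname{conv}\{\tfrac12(v+v')\mid v,v'\in V,\ v\ne v'\}.\tag{5}$$
Every point of $C_V$ is a convex combination of $V$ with weights at most $1/2$, so $C_V\cap A=\emptyset$. Take $p$ as in (c) for $C_V$. At each point of $V$ some piece of $p$ is nonnegative. One piece is therefore nonnegative at two points of $V$, and hence at their midpoint. This contradicts $p<0$ on $C_V$. ■

In particular, every closed set with $e(A)<\infty$ is weakly closed.

## 4 Duality relations between $\psi_{A,k}$ and $\varsigma_A$ with $m$ prices

Fix $k\in X\setminus\{0\}$ and a nonempty set $A\subset X$, and put $A_k:=[\psi_{A,k}\ge0]$. If $x\in A_k$, then $x+\varepsilon k\in A+\mathbb R_+k$ for every $\varepsilon>0$. Hence
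$$A+\mathbb R_+k\subset A_k\subset\operatorname{cl}(A+\mathbb R_+k).\tag{6}$$
Both $\psi_{A,k}$ and each $p\in\mathcal M_m(k)$ increase by $t$ when $tk$ is added to the argument. If $x-tk\in A$, then $\varsigma_A(p)\le p(x)-t$. Therefore
$$\psi_{A,k}(x)\le p(x)-\varsigma_A(p)\qquad\forall x\in X,\ \forall p\in\mathcal M_m(k).\tag{7}$$
Let $A_\infty^w\supset A_\infty$ be the asymptotic cone of $A$ for the weak topology. Then
$$\big[\exists p\in\mathcal M_m(k):\ \varsigma_A(p)>-\infty\big]\ \Longrightarrow\ -k\notin A_\infty^w.\tag{8}$$
Indeed, if $a_j\in A$, $0<t_j\to0$ and $t_ja_j\to-k$ weakly, then $t_jp(a_j)\to-1$. This is impossible when $p$ is bounded below on $A$.

If $\psi_{A,k}$ is identically $+\infty$, formula (9) below holds trivially by (7). The next result covers all other cases, with no prior assumption of closedness or convexity.

**Proposition 3** *Let $A\subset X$ be nonempty and $k\in X\setminus\{0\}$, and suppose that $\psi_{A,k}$ is not identically $+\infty$. The following are equivalent.*

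(a) *$A_k$ is closed, $-k\notin A_\infty$ and $e(A_k)\le m$.*

(b) *For every nonempty weakly compact convex set $C\subset X$,*
$$\sup_{x\in C}\psi_{A,k}(x)=\inf\{\sigma_C(p)-\varsigma_A(p)\mid p\in\mathcal M_m(k)\}.\tag{9}$$

(c) *Formula (9) holds for every polytope $C\subset X$.*

PROOF. *Step 1: (a) implies (9) for nonempty compact convex $C$.* The inequality $\le$ follows from (7). For the converse, take a real $s>\sup_C\psi_{A,k}$; if there is none, nothing remains to be proved. For an open convex neighborhood $W$ of $0$, consider the open convex set
$$U_W:=C-sk+W+\mathbb R_+(W-k).$$

We claim that some $U_W$ misses $A$. Otherwise we obtain a net
$$a_W=c_W-sk+w_W+t_W(w_W'-k)\in A,$$
with $c_W\in C$, $w_W,w_W'\in W$ and $t_W\ge0$. Here $w_W\to0$ and $w_W'\to0$. Along a subnet, $c_W\to c\in C$ and $t_W\to t\in[0,\infty]$. If $t<\infty$, then $c-(s+t)k\in\operatorname{cl}A\subset A_k$, so $\psi_{A,k}(c)\ge s$, a contradiction. If $t=\infty$, then $t_W^{-1}a_W\to-k$, contradicting $-k\notin A_\infty$.

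Fix $W$ such that $U:=U_W$ misses $A$. Since $U-\mathbb R_+k\subset U$, the set $U$ misses $A+\mathbb R_+k$. Being open, it misses $A_k$ by (6). Proposition 2, applied to $A_k$, gives continuous affine functions $h_i=x_i^*+c_i$, $1\le i\le m$, such that
$$h_i<0\ \text{ on }U,\qquad\max_ih_i\ge0\ \text{ on }A_k.$$
Any constant $h_i$ is negative and may be discarded. At least one function remains, since $A\ne\emptyset$. Each remaining $x_i^*$ is nonzero and nonpositive on $W-k$, so
$$\langle k,x_i^*\rangle\ge\sigma_W(x_i^*)>0.$$
Thus $p:=\max_i\big(h_i/\langle k,x_i^*\rangle\big)$ belongs to $\mathcal M_m(k)$. It is negative on $C-sk$ and nonnegative on $A$. Hence $\sigma_C(p)-\varsigma_A(p)\le s$, and (9) follows.

*Step 2: if (9) holds for singletons, then $\psi_{A,k}$ is weakly upper semicontinuous, $A_k$ is weakly closed and $-k\notin A_\infty^w$.* In this case $\psi_{A,k}$ is the infimum of the weakly continuous functions $p-\varsigma_A(p)$, over those $p\in\mathcal M_m(k)$ with $\varsigma_A(p)>-\infty$. This gives the first two assertions. The family is nonempty because $\psi_{A,k}\not\equiv\infty$, so (8) gives the third.

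*Step 3: the equivalences.* Assume (a). By Steps 1 and 2, (a) also holds when $X$ carries its weak topology. The class $\mathcal M_m(k)$ is unchanged, so Step 1 in that topology gives (b). Clearly (b) implies (c).

Assume (c). By Step 2, only $e(A_k)\le m$ remains to be shown. Suppose that $V$ is $A_k$-independent and has $m+1$ elements, and take $C_V$ from (5). The upper semicontinuous function $\psi_{A,k}$ is negative on the compact set $C_V$, so its supremum there is negative. By (9), some $p\in\mathcal M_m(k)$ satisfies
$$\sigma_{C_V}(p)<\varsigma_A(p).$$
On the other hand, (7) gives $p\ge\varsigma_A(p)$ on $V$. One piece of $p$ is therefore at least $\varsigma_A(p)$ at two points of $V$, and hence at their midpoint. This midpoint lies in $C_V$, a contradiction. ■

**Corollary 1** *Let $A\subset X$ be nonempty and closed, with $-k\notin A_\infty$. Suppose that $e(A)\le m$, or only that $e(A+\mathbb R_+k)\le m$. Then (9) holds for every nonempty weakly compact convex $C$. In particular (2) holds, and*
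$$\psi_{A,k}(x)=\inf_{x_1^*,\dots,x_m^*\in H_k}\ \sup_{a\in A}\ \min_{1\le i\le m}\langle x-a,x_i^*\rangle\qquad\forall x\in X.\tag{10}$$

PROOF. Since $-k\notin A_\infty$, we have $\psi_{A,k}<\infty$ everywhere. Let $a_j+t_jk\to x$, with $a_j\in A$ and $t_j\ge0$. For the same reason, no subnet of $(t_j)$ tends to $\infty$. So a subnet converges to some $t\ge0$, and $x-tk\in A$. Thus $A+\mathbb R_+k$ is closed, and by (6) it equals $A_k$. Proposition 1(c) gives $e(A_k)\le e(A)$, and Proposition 3 applies.

Let $p$ have slopes $x_i^*$. Considering a piece which is active at $a$, we get
$$p(x)-p(a)\ge\min_i\langle x-a,x_i^*\rangle.$$
Equality holds for all $a$ when $c_i=-\langle x,x_i^*\rangle$ for every $i$. Hence the right-hand sides of (2) and (10) coincide. ■

For $m=1$, formula (10) is (1). For the nonempty sets (3) with $-k\notin A_\infty$, it holds with $m=2^d$. Neither bound can be improved in general.

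**Example 2** Let $m\ge2$, $X=\mathbb R^m$, $k=(1,\dots,1)$ and
$$A:=\{b_1,\dots,b_m\}+\mathbb R_+^m,$$
where $(b_i)$ is the canonical basis. Then $A$ is closed, $e(A)\le m$, $-k\notin A_\infty$ and $\psi_{A,k}(0)=-1$.

Any $m-1$ functionals in $H_k$ vanish at a common vector $v\ne0$. We may assume that $\max_iv_i=\max_i|v_i|=1$. Then $a:=\frac12(k+v)\in A$, and each of these functionals takes the value $-\frac12$ at $-a$. So with $m-1$ prices the right-hand side of (10) at $x=0$ is at least $-\frac12$.

If $m=2^d$, this set has the form (3). Enumerate $\{0,1\}^d$ as $z_1,\dots,z_m$, take
$$D:=\operatorname{conv}\{(b_i,z_i)\mid1\le i\le m\}+(\mathbb R_+^m\times\{0\}),$$
and let $L$ be the projection onto $\mathbb R^m$.

The next example shows that polytopes cannot in general be replaced by singletons in Proposition 3(c).

**Example 3** Let $X=\mathbb R^2$, $k=(0,1)$ and $A=\{(-1,0),(0,1),(1,0)\}$. The set $A$ is $A_k$-independent, so $e(A_k)=3$, and (10) holds with $m=3$. Since $H_k$ is a line, the middle one of three prices is redundant in the minimum. Hence (10) and (2) hold with $m=2$ as well.

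Under free disposal the prices can be taken nonnegative.

**Proposition 4** *Suppose that $A$ and $k$ satisfy the hypotheses and condition (a) of Proposition 3. Let $C$ be nonempty, compact and convex, and let $Q\ni0$ be a convex cone with $A+Q\subset A$. Then the infimum in (9) may be restricted to functions with slopes in $Q^+$. If moreover $k\in\operatorname{int}Q$ and the value in (9) is finite, this restricted infimum is attained.*

PROOF. In Step 1 above replace $U$ by $U-Q$. This set is open and convex, misses $A$, and is stable under addition of $-\mathbb R_+k$. An affine function which is negative on it has its slope in $Q^+$. The rest of Step 1 is unchanged.

For the last assertion, take $s:=\sup_C\psi_{A,k}$ and $U:=C-sk-\operatorname{int}Q$. Suppose that $c-sk-q\in A$, with $c\in C$ and $q\in\operatorname{int}Q$. For small $\varepsilon>0$ we have $q-\varepsilon k\in Q$, whence $c-(s+\varepsilon)k\in A$, a contradiction. So $U$ misses $A$ and, as before, misses $A_k$.

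Apply Proposition 2 and discard the constant pieces. The remaining slopes belong to $Q^+\setminus\{0\}$, so they are positive at $k$. Normalizing them gives $p\in\mathcal M_m(k)$ with $p\ge0$ on $A$ and $p\le0$ on $\operatorname{cl}U\supset C-sk$. Thus $\sigma_C(p)-\varsigma_A(p)\le s$. ■

## 5 Further duality results

As in [18], consider the gauges
$$\theta_A(x):=\inf\{t>0\mid tx\in A\},\qquad\vartheta_A(x):=\sup\{t>0\mid tx\in A\}.$$
The following result extends [18, Props. 7 and 9].

**Corollary 2** *Let $A\subset X$ be nonempty and closed, with $e(A)\le m$, and let $x\ne0$.*

(a) *If $0\notin A$, $A=[1,\infty[\,A$ and $-x\notin A_\infty$, then*
$$\theta_A(x)=\sup_{x_1^*,\dots,x_m^*\in H_x}\ \inf_{a\in A}\ \max_i\langle a,x_i^*\rangle.$$

(b) *If $A=[0,1]A$, then*
$$\max\{0,\vartheta_A(x)\}=\inf_{x_1^*,\dots,x_m^*\in H_x}\ \sup_{a\in A}\ \min_i\langle a,x_i^*\rangle.$$

PROOF. (a) The hypotheses exclude $tx\in A$ for $t\le0$. Hence $\theta_A(x)=-\psi_{A,x}(0)$, and (10) applies.

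(b) Since $0\in A$, the left-hand side equals $\psi_{A,-x}(0)$. If $x\notin A_\infty$, use (10). If $x\in A_\infty$, write $x=\lim t_ja_j$ with $a_j\in A$ and $0<t_j\to0$. For each $s>0$ we eventually have $st_ja_j\in A$, so $sx\in A$. Both sides are then $\infty$. ■

Next let $Y$ be another separated locally convex space and $T\subset X\times Y$. Put $P(x):=\{y\mid(x,y)\in T\}$ and $L(y):=\{x\mid(x,y)\in T\}$. The indirect sets with $m$ revenue or budget constraints are
$$\overline L(y_1^*,\dots,y_m^*):=\bigcup\big\{L(y)\mid\min_i\langle y,y_i^*\rangle\ge1\big\},$$
$$\overline P(x_1^*,\dots,x_m^*):=\bigcup\big\{P(x)\mid\max_i\langle x,x_i^*\rangle\le1\big\}.$$
Relations (34) and (36) of [18] extend as follows, under hypotheses on the sections of $T$ only.

**Corollary 3** (a) *Suppose that every $P(x)$ is closed, with $e(P(x))\le m$ and $P(x)=[0,1]P(x)$. Then, for $y\ne0$,*
$$L(y)=\bigcap\big\{\overline L(y_1^*,\dots,y_m^*)\mid\min_i\langle y,y_i^*\rangle\ge1\big\}.$$

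(b) *Suppose that every $L(y)$ is closed, with $e(L(y))\le m$. If $x\in X$ satisfies $T+\mathbb R_+(x,0)\subset T$, then*
$$P(x)=\bigcap\big\{\overline P(x_1^*,\dots,x_m^*)\mid\max_i\langle x,x_i^*\rangle\le1\big\}.$$

PROOF. Both inclusions $\subset$ follow from the definitions.

(a) Let $x\notin L(y)$. If $P(x)=\emptyset$, then $x$ lies in none of the sets being intersected, and there is at least one such set. Otherwise $\max\{0,\vartheta_{P(x)}(y)\}<1$. Corollary 2(b) gives $y_i^*\in H_y$ with $\min_iy_i^*<1$ on $P(x)$. Hence $x\notin\overline L(y_1^*,\dots,y_m^*)$.

(b) Let $y\notin P(x)$. If $L(y)=\emptyset$, take all $x_i^*=0$. Otherwise note that the segment $[0,x]$ misses $L(y)$. Apply Proposition 2(c) and rescale each piece to have the value $-1$ at $0$. We get $x_i^*$ with $\langle x,x_i^*\rangle<1$ and $\max_ix_i^*\ge1$ on $L(y)$. After multiplication by a number slightly larger than $1$, we still have $\langle x,x_i^*\rangle\le1$, while $\max_ix_i^*>1$ on $L(y)$. Hence $y\notin\overline P(x_1^*,\dots,x_m^*)$. ■

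## 6 Connections with results in the literature

Formulas of type (1) come from consumer and production theory; see Luenberger [14], Färe and Primont [9], and the account in [18]. Farkas, Koch-Medina and Munari [8] and Arduca and Munari [1] allow several directions and, in the second paper, market frictions. Their dual representations concern convex or quasiconvex functionals. Under the hypotheses of Corollary 1, the function $-\psi_{A,k}$ need not be quasiconvex.

Nonlinear prices for nonconvex sets are not new. Chavas and Briec [5] use them in the study of economic efficiency. Representations in $\mathbb R^n$ by minima of affine functions, with a number of pieces governed by $n$, belong to abstract convexity; see Rubinov [15]. García-Castaño and Melguizo-Padial [10] obtain bipolar identities for radiant and co-radiant sets in normed spaces by means of nonlinear positively homogeneous functions. What Proposition 3 adds is the exact number of affine pieces needed in (9), expressed through finite configurations in $A_k$ and valid in every separated locally convex space.

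The closest antecedents of Proposition 2 are in integer programming. Let $S$ be a nonempty closed proper subset of $\mathbb R^n$. Let $f(S)$ be the least $m$ such that every maximal open convex set disjoint from $S$ is an intersection of at most $m$ open half-spaces, with $f(S)=\infty$ if there is none. Let $h(S)$ be the Helly number of the traces of convex sets on $S$. The following facts are known.

- Doignon [7] proved that $h(\mathbb Z^d)=2^d$. Scarf [16] obtained this bound in his study of production sets with indivisibilities.
- For discrete $S$, the equality $h(S)=e(S)$ goes back to Hoffman [11]. We took from this theory the idea of counting vertices of empty polytopes.
- Averkov [2] proved $f(S)\le h(S)$, with equality for discrete $S$. He also proved $f(S)\le2^d$ for the mixed-integer points of a finite-dimensional convex set with $d$ integer coordinates.
- Conforti and Di Summa [6] proved $h(S)\le(n+1)f(S)$.

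Related optimality certificates appear in [3, 4]. The parity argument in Example 1(ii) is classical, and its form for projections is the midpoint lemma of Lubin, Vielma and Zadik [13]. The general plan of enlarging a convex set until it is blocked by points of $S$ also comes from this literature.

Thus Proposition 2 was known for discrete subsets of $\mathbb R^n$, and for a union of $m$ convex sets its assertion (b) follows at once from ordinary separation. For a general closed $S$, the results above place $f(S)$ between $h(S)/(n+1)$ and $h(S)$. Since every open convex set disjoint from $S$ lies in a maximal one, Proposition 2 gives the exact value
$$f(S)=e(S).$$
We are not aware of an earlier proof of this equality for general closed sets.

Replacing $h$ by $e$ is essential for extending (1). A set containing an $n$-dimensional simplex has Helly number at least $n+1$. So the bound $f\le h$ does not give the single price of (1) even for convex sets, and the Helly number is infinite as soon as $A$ contains an infinite-dimensional convex set. The number $e(A)$ equals $1$ for nonempty convex sets and is finite for all the sets in Example 1.
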